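\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\col}{\operatorname{col}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}

\title{A Short Proof of Exponential Nash Equilibrium Seeking for
Constrained Aggregative Games over Jointly Connected and
Weight-Balanced Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Huang showed that projected gradient play, coupled with a dynamic
average consensus estimator, converges exponentially to the Nash equilibrium
of a constrained aggregative game over a jointly connected and
weight-balanced switching network. We give a short, self-contained proof of
this theorem. Squaring one contraction estimate shows that the players
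dissipate the square of their velocity. The same term drives the estimation
error, and the two cancel. The network enters only through a finite-energy
bound, which we prove directly, without a consensus theorem. The proof covers
all gains allowed by the original theorem and gives a larger range, described
by a single inequality.
\end{abstract}

\section{Introduction}

In distributed Nash equilibrium seeking, players must reach an equilibrium
using only messages from their neighbors. How hard this is depends on the
network. Fixed connected networks were treated in, for example,
\cite{ye,gadjov}. Reference \cite{he} treated switching networks that become
connected only when their edges are collected over a time window.

In an aggregative game, each cost depends on the other players through one
aggregate, which every player has to track. Constraints on the actions are
usually enforced by projection. Discrete-time algorithms for such games appear
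in \cite{koshal,carnevale}, and an exponentially convergent continuous-time
algorithm for fixed weight-balanced networks appears in \cite{liang}. For
jointly connected and weight-balanced switching networks, Liu and Huang proved
exponential convergence first without constraints \cite{LH24} and then with
constraints \cite[Thm.~1]{LH25}. The latter theorem is our subject.

Its proof in \cite{LH25}, the only one we know, has two layers. The first is
the exponential stability of a switched linear system. This is imported from
\cite[Lem.~1]{LH24}, which rests on Moreau's consensus theorem \cite{moreau}
and on a result about vanishing inputs. The second layer estimates the
distance to the equilibrium and the velocity of the players separately, and
then tests a matrix of cross terms for definiteness. We simplify both layers.

\begin{enumerate}[(1)]
\item A single inequality controls the distance and the velocity together.
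The velocity then cancels from the derivative of the Lyapunov function, and no
cross term is left. This also enlarges the range of admissible gains; see
Remarks~\ref{rem:proof} and \ref{rem:gain}.

\item From the switched linear system we need only that its solutions have
uniformly finite energy. This follows from two elementary Laplacian
inequalities, so no convergence result is imported; see
Remark~\ref{rem:network}.
\end{enumerate}

The tools have known sources. Keeping the squared velocity is the device used
by Bo\c{t} and Csetnek \cite[proof of Thm.~6]{bot} for flows generated by
nonexpansive maps. Adding two inequalities whose supply terms cancel is the
basic idea of dissipativity theory \cite{willems}. The algorithm, the error
variables and the matrix $H(t)$ below are those of \cite{LH24,LH25}. We keep
$H(t)$ because the gain bound in \cite[Thm.~1]{LH25} is stated in terms of it.

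Section~\ref{sec:pre} gives the setting and the two Laplacian inequalities.
Section~\ref{sec:main} proves the theorem, and Section~\ref{sec:con}
concludes.

\textbf{Notations}: $\|\cdot\|$ is the Euclidean norm or its induced norm,
$\col(\cdot)$ stacks vectors, and $\otimes$ is the Kronecker product. A vector
$z\in\R^{Nn}$ has blocks $z_1,\dots,z_N\in\R^n$. With $\mathbf 1_N$ the
all-ones vector, put $P=\frac1N\mathbf 1_N\mathbf 1_N\T\otimes I_n$ and
$P^\perp=I-P$. Thus $Pz=0$ means $\sum_i z_i=0$. The Euclidean projection onto
a nonempty closed convex set $U$ is written $\Pi_U$. It is nonexpansive.

\section{Preliminaries}\label{sec:pre}

\subsection{Game theory}

Player $i\in\{1,\dots,N\}$ chooses $x_i\in U_i\subseteq\R^n$ and has the cost
\[
f_i(x)=\bar f_i(x_i,\sigma(x)),\qquad
\sigma(x)=\frac1N\sum_{j=1}^N\phi_j(x_j),
\]
where $\phi_j:\R^n\to\R^n$ and $x=\col(x_1,\dots,x_N)$ lies in
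$U=\prod_iU_i$. A Nash equilibrium is a point of $U$ at which no player can
lower its cost by changing only its own action. Put
\begin{align*}
\phi(x)&=\col(\phi_1(x_1),\dots,\phi_N(x_N)),\\
F(x)&=\col(\nabla_{x_1}f_1(x),\dots,\nabla_{x_N}f_N(x)).
\end{align*}
If player $i$ replaces $\sigma(x)$ by an estimate $s_i$, its gradient becomes
\[
J_i(x_i,s_i)=\nabla_1\bar f_i(x_i,s_i)
+\tfrac1N\nabla\phi_i(x_i)\nabla_2\bar f_i(x_i,s_i),
\]
where $\nabla_1,\nabla_2$ refer to the two arguments and $\nabla\phi_i$ is the
transposed Jacobian. Let $\mathbf F(x,s)$ stack the $J_i(x_i,s_i)$. The chain
rule gives
\begin{equation}\label{eq:FF}
\mathbf F(x,P\phi(x))=F(x).
\end{equation}

We work under the assumptions of \cite{LH25}. The constants
$\mu,\theta,\hat\theta,l$ in them are positive.

\begin{assumption}\label{as:1}
Each $U_i$ is nonempty, closed and convex. Each $f_i$ is convex and
continuously differentiable in $x_i$. For $x,x'\in U$,
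\[
(x-x')\T(F(x)-F(x'))\ge\mu\|x-x'\|^2 .
\]
\end{assumption}

\begin{assumption}\label{as:2}
$\|F(x)-F(x')\|\le\theta\|x-x'\|$ for $x,x'\in U$.
\end{assumption}

\begin{assumption}\label{as:3}
For $x\in U$ and $s,s'\in\R^{Nn}$,
\[
\|\mathbf F(x,s)-\mathbf F(x,s')\|\le\hat\theta\|s-s'\|,\qquad
\Big\|\frac{\partial\phi(x)}{\partial x}\Big\|\le l .
\]
\end{assumption}

\begin{remark}
Under Assumptions~\ref{as:1} and \ref{as:2} the game has exactly one Nash
equilibrium $x^*$, and
\begin{equation}\label{eq:NE}
x^*=\Pi_U(x^*-\delta F(x^*))\quad\text{for every }\delta>0 .
\end{equation}
See \cite[Props.~1.4.2 and 1.5.8, Thm.~2.3.3]{FP}.
\end{remark}

\subsection{Graph theory}

The network switches among finitely many weighted digraphs on
$\{1,\dots,N\}$. It is constant on each interval $[t_k,t_{k+1})$, where
$t_0=0$ and $t_{k+1}-t_k\ge\tau>0$. The weight $a_{ij}(t)$ is positive if
$(j,i)$ is an edge at time $t$, and zero otherwise. The Laplacian $L(t)$ acts
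on $\R^{Nn}$ by
\[
(L(t)z)_i=\sum_j a_{ij}(t)(z_i-z_j).
\]
A digraph is \emph{connected} if some node reaches all the others along
directed paths.

\begin{assumption}\label{as:4}
There is $T>0$ such that, for every $t\ge0$, the union of the graphs at the
instants $t_k\in[t,t+T)$ is connected. Moreover,
$\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for all $i$ and $t$.
\end{assumption}

We always have $L(t)P=0$. Weight balance gives $PL(t)=0$ and
\begin{equation}\label{eq:form}
z\T L(t)z=\frac12\sum_{i,j}a_{ij}(t)\|z_i-z_j\|^2 .
\end{equation}
Let $d>0$ bound all the degrees $\sum_ja_{ij}(t)$, and put $W=T+\tau$.

\begin{lemma}\label{lem:graph}
Under Assumption~\ref{as:4} there is $\lambda>0$ such that, for all $t\ge0$,
\begin{align}
\|L(t)z\|^2&\le 2d\,z\T L(t)z, && z\in\R^{Nn},\label{eq:G1}\\
\lambda\|z\|&\le\int_t^{t+W}\|L(u)z\|\,du, && z\in\ker P.\label{eq:G2}
\end{align}
In particular, $\|L(t)\|\le2d$.
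\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\|(Lz)_i\|^2\le d\sum_ja_{ij}\|z_i-z_j\|^2$. Summing over
$i$ and using \eqref{eq:form} gives \eqref{eq:G1}.

Let $\mathcal E$ be the edge set of the union graph for $[t,t+T)$, and let
$\underline a>0$ bound the nonzero weights from below. Each edge of
$\mathcal E$ is present for a time at least $\tau$ within $[t,t+W]$, so
\[
\int_t^{t+W}z\T L(u)z\,du\ge
\frac{\tau\underline a}{2}\sum_{(j,i)\in\mathcal E}\|z_i-z_j\|^2 .
\]
By connectedness, the right side is positive definite on $\ker P$. There are
finitely many possible $\mathcal E$, so it is at least $\lambda\|z\|^2$ there,
with $\lambda>0$ independent of $t$. Since $z\T Lz\le\|z\|\|Lz\|$, we obtain
\eqref{eq:G2}.
\end{proof}

\section{Main Result}\label{sec:main}

The algorithm of \cite{LH25}, with positive gains
$\delta_1,\delta_2,\alpha,\beta$, is
\begin{subequations}\label{eq:alg}
\begin{align}
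\dot x&=\delta_2\big(\Pi_U(x-\delta_1\mathbf F(x,s))-x\big),\label{eq:algx}\\
\dot s&=-\alpha(s-\phi(x))-\beta L(t)s-v,\\
\dot v&=\alpha\beta L(t)s,
\end{align}
\end{subequations}
started from
\begin{equation}\label{eq:init}
x(0)\in U,\qquad s(0)\in\R^{Nn},\qquad Pv(0)=0 .
\end{equation}

\begin{remark}
Solutions are locally absolutely continuous, and relations between derivatives
hold almost everywhere. In \cite{LH25} the right side of \eqref{eq:alg} is
taken to be Lipschitz in the state; continuity already suffices for local
existence. Our estimates use neither property and hold for every solution on
its interval of existence. They keep the solution bounded, which rules out
escape in finite time.
\end{remark}

Define the errors
\[
\bar x=x-x^*,\qquad
\zeta=\col\big(s-P\phi(x),\ v-\alpha P^\perp\phi(x)\big),
\]
and put
\[
Z=\R^{Nn}\times\ker P,\qquad
A(t)=\begin{bmatrix}-\alpha I-\beta L(t)&-I\\ \alpha\beta L(t)&0\end{bmatrix}.
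\]
Since $PL(t)=0$, the matrix $A(t)$ maps $Z$ into itself. We regard it as an
operator on the Euclidean space $Z$, and take transposes in that space.

\begin{proposition}\label{prop:err}
Under Assumptions~\ref{as:1}--\ref{as:4}, every solution of
\eqref{eq:alg}--\eqref{eq:init} satisfies $x(t)\in U$, $\zeta(t)\in Z$ and
\begin{equation}\label{eq:err}
\|\dot\zeta-A(t)\zeta\|\le l\sqrt{\alpha^2+1}\,\|\dot x\| .
\end{equation}
\end{proposition}

\begin{proof}
Write $w(t)\in U$ for the projection in \eqref{eq:algx}. Then
\[
x(t)=e^{-\delta_2t}x(0)+\int_0^t\delta_2e^{-\delta_2(t-r)}w(r)\,dr
\]
is a weighted average of points of the closed convex set $U$, so it lies in
$U$. Next, $P\dot v=0$ gives $Pv\equiv0$, and hence $\zeta\in Z$. Finally, let
$\dot\phi=\frac{d}{dt}\phi(x(t))$. Substituting into \eqref{eq:alg} and using
$LP=0$ gives
\[
\dot\zeta=A(t)\zeta-\col(P\dot\phi,\ \alpha P^\perp\dot\phi),
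\]
and $\|\dot\phi\|\le l\|\dot x\|$ by Assumption~\ref{as:3}.
\end{proof}

Let $\Phi(r,t)$ be the transition operator of $A(\cdot)$ on $Z$, and set
\begin{equation}\label{eq:H}
H(t)=\int_t^\infty\Phi(r,t)\T\Phi(r,t)\,dr .
\end{equation}
Thus $\eta\T H(t)\eta$ is the energy, that is, the squared $L^2$ norm, of the
unforced solution that starts from $\eta\in Z$ at time $t$.

\begin{lemma}\label{lem:H}
Under Assumption~\ref{as:4}, for any $\alpha,\beta>0$, the integral
\eqref{eq:H} converges and is continuous in $t$. There are $h,p>0$ such that
\begin{equation}\label{eq:lyap}
hI\le H(t)\le pI,\qquad \dot H+A\T H+HA=-I,
\end{equation}
where the equation holds between switching instants.
\end{lemma}

\begin{proof}
Fix $t\ge0$ and a unit vector $\eta\in Z$, and write
$\Phi(r,t)\eta=\col(\xi(r),z(r))$ for $r\ge t$. Norms in $L^1$ and $L^2$ are
taken over $[t,\infty)$, and $O(1)$ denotes a bound independent of $t$ and
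$\eta$. With $y=\alpha\xi+z$, the unforced equations give
\[
\dot y=-\alpha y,\qquad \dot\xi=-\beta L\xi-y,\qquad \dot z=\alpha\beta L\xi .
\]
By the first equation, $\|y\|_{L^1}$ and $\|y\|_{L^2}$ are $O(1)$. By the
second and \eqref{eq:G1},
\begin{equation}\label{eq:energy}
\frac{d}{dr}\|\xi\|^2+\frac{\beta}{d}\|L\xi\|^2\le2\|\xi\|\|y\| .
\end{equation}
Hence $\sqrt{1+\|\xi\|^2}$ has derivative at most $\|y\|$, so
$\sup\|\xi\|=O(1)$. Integrating \eqref{eq:energy} now gives
$\|L\xi\|_{L^2}=O(1)$. Therefore $\dot z=\alpha\beta L\xi$ and
$Lz=Ly-\alpha L\xi$ are both $O(1)$ in $L^2$.

For $u\in[r,r+W]$ we have
\[
\|L(u)z(r)\|\le\|L(u)z(u)\|+2d\int_r^{r+W}\|\dot z\| .
\]
Integrate in $u$ and apply \eqref{eq:G2} to $z(r)\in\ker P$. This gives
\[
\lambda\|z(r)\|\le\int_0^W g(r+u)\,du,\qquad g=\|Lz\|+2dW\|\dot z\| .
\]
By Minkowski's inequality, $\lambda\|z\|_{L^2}\le W\|g\|_{L^2}=O(1)$. So
$\xi=(y-z)/\alpha$ is also $O(1)$ in $L^2$. This proves that \eqref{eq:H}
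converges and that $H(t)\le pI$ for some $p$.

With $c=\sup_t\|A(t)\|$ we have $\|\Phi(r,t)\eta\|\ge e^{-c(r-t)}$, so
$H(t)\ge I/(2c)$. Finally, the identity
\[
\Phi(t,0)\T H(t)\Phi(t,0)=\int_t^\infty\Phi(r,0)\T\Phi(r,0)\,dr
\]
shows that $H$ is continuous and piecewise continuously differentiable.
Differentiating it gives the equation in \eqref{eq:lyap}.
\end{proof}

\begin{remark}
Let $[\mathbf 1_N/\sqrt N,\ R]$ be an orthogonal matrix, and call it $Q$. The
map $\col(\xi,z)\mapsto\col((Q\T\otimes I_n)\xi,(R\T\otimes I_n)z)$ is an
isometry of $Z$ onto $\R^{2Nn-n}$. It carries our $A(t)$ and $H(t)$ to the
matrices with the same names in \cite{LH25}. So $p$, which may be any upper
bound for $\|H(t)\|$, has the same meaning here as there. It does not depend
on $\delta_1$ or $\delta_2$.
\end{remark}

Case (a) of the following theorem is \cite[Thm.~1]{LH25}.

\begin{theorem}\label{thm:main}
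Let Assumptions~\ref{as:1}--\ref{as:4} hold, let $\alpha,\beta>0$, and put
$M=2pl\sqrt{\alpha^2+1}$. Suppose that $\delta_1,\delta_2>0$ satisfy one of
the following conditions.
\begin{enumerate}[(a)]
\item $\delta_1<2\mu/\theta^2$ and
$\delta_2<\delta_2^*=k_1/(k_1k_3+k_2^2)$, where $k_3=\delta_1M\hat\theta$ and
\[
k_1=\frac{\delta_1(2\mu-\delta_1\theta^2)}{2+\delta_1\theta},\qquad
k_2=\frac{(2+\delta_1\theta)M+\delta_1\hat\theta}{2}.
\]
\item $\delta_1\big(\theta^2+\delta_2^2\hat\theta^2M^2\big)<2\mu$.
\end{enumerate}
Then every solution $\col(x,s,v)$ of \eqref{eq:alg}--\eqref{eq:init} converges
exponentially to $\col(x^*,P\phi(x^*),\alpha P^\perp\phi(x^*))$.
\end{theorem}

\begin{proof}
Let
\[
V_1=\delta_2\|\bar x\|^2,\qquad V_2=\frac{2}{M^2}\,\zeta\T H(t)\zeta .
\]
By \eqref{eq:err} and \eqref{eq:lyap},
\begin{equation}\label{eq:V2}
\dot V_2\le-\frac{2\|\zeta\|^2}{M^2}+\frac{2\|\zeta\|\|\dot x\|}{M}
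\le\|\dot x\|^2-\frac{\|\zeta\|^2}{M^2}.
\end{equation}
If $U$ is a single point, then $x\equiv x^*$ and \eqref{eq:V2} already gives
the conclusion. Otherwise Assumptions~\ref{as:1} and \ref{as:2} force
$\mu\le\theta$, and we may put
\[
q=\sqrt{1-2\delta_1\mu+\delta_1^2\theta^2},\qquad
b=\delta_1\delta_2\hat\theta M .
\]
Condition (b) says exactly that $q^2+b^2<1$. Condition (a) implies this.
Indeed, under (a) we have $q<1$, and the arithmetic--geometric mean inequality
$k_2^2\ge(2+\delta_1\theta)M\delta_1\hat\theta$ gives
\begin{equation}\label{eq:compare}
b<\delta_1\delta_2^*\hat\theta M\le\frac{k_1}{2+\delta_1\theta}
=\frac{1-q^2}{(2+\delta_1\theta)^2}.
\end{equation}
Hence $b^2<b<1-q^2$.

We turn to $V_1$. By \eqref{eq:algx} and \eqref{eq:NE},
\[
\bar x+\frac{\dot x}{\delta_2}
=\Pi_U(x-\delta_1\mathbf F(x,s))-\Pi_U(x^*-\delta_1F(x^*)).
\]
Expanding the square and using Assumptions~\ref{as:1} and \ref{as:2} shows
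that $\|\bar x-\delta_1(F(x)-F(x^*))\|\le q\|\bar x\|$. By \eqref{eq:FF} and
Assumption~\ref{as:3}, $\|\mathbf F(x,s)-F(x)\|\le\hat\theta\|\zeta\|$. Since
$\Pi_U$ is nonexpansive, it follows that
\[
\|\delta_2\bar x+\dot x\|\le q\,\delta_2\|\bar x\|+b\,\frac{\|\zeta\|}{M}.
\]
Square this, expanding the left side and applying Cauchy--Schwarz on the
right. With $E=\delta_2^2\|\bar x\|^2+\|\zeta\|^2/M^2$, the result is
\begin{equation}\label{eq:V1}
\delta_2^2\|\bar x\|^2+\dot V_1+\|\dot x\|^2\le(q^2+b^2)E .
\end{equation}
Add \eqref{eq:V2} and \eqref{eq:V1}. The velocity cancels, and $V=V_1+V_2$
satisfies
\[
\dot V\le-(1-q^2-b^2)E .
\]
Since $E\ge\min\{\delta_2,\frac1{2p}\}V$, we obtain
$V(t)\le e^{-\gamma t}V(0)$ with
\[
\gamma=(1-q^2-b^2)\min\Big\{\delta_2,\frac1{2p}\Big\}>0 .
\]
As $H\ge hI$, both $\bar x$ and $\zeta$ decay exponentially. So do
\begin{align*}
\|s-P\phi(x^*)\|&\le\|\zeta\|+l\|\bar x\|,\\
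\|v-\alpha P^\perp\phi(x^*)\|&\le\|\zeta\|+\alpha l\|\bar x\|,
\end{align*}
which proves the theorem.
\end{proof}

\begin{remark}
The condition $x(0)\in U$ serves only to keep $x(t)$ where the inequalities in
Assumptions~\ref{as:1}--\ref{as:3} apply. If they hold on all of $\R^{Nn}$,
then $\mu\le\theta$ and the same computation works for every $x(0)$. This
recovers the global version noted in \cite{LH25}.
\end{remark}

\begin{remark}\label{rem:proof}
The proof in \cite{LH25}, like that in \cite{liang} for fixed networks, first
bounds $\bar x\T\dot x$ by rationalizing a difference of norms. It then bounds
$\|\dot x\|$ by a second chain of inequalities. Both bounds create cross terms
$\|\bar x\|\|\zeta\|$, which \cite{LH25} controls by a determinant condition.
Inequality \eqref{eq:V1} replaces these three steps. The constants
$k_1,k_2,k_3$ play no part in our convergence argument. They appear only in
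the check \eqref{eq:compare} that the original gains are covered.
\end{remark}

\begin{remark}\label{rem:network}
Lemmas~\ref{lem:graph} and \ref{lem:H} replace \cite[Lem.~1]{LH24} together
with the consensus theorem and the vanishing-input result behind it. The
saving comes from using weight balance, which that lemma does not require but
the theorem assumes anyway. The variable $y=\alpha\xi+z$ comes from Kia,
Cort\'es and Mart\'inez \cite{kia} and is also used in \cite{LH24}. Formula
\eqref{eq:H}, its lower bound and its differential equation are classical
\cite[Thm.~4.12]{khalil}. Freezing the state over a window is familiar from
the theory of persistent excitation \cite{anderson}. Related treatments of
consensus are \cite{AST} for undirected graphs and \cite{bonnet} for balanced
ones.
\end{remark}

\begin{remark}\label{rem:gain}
Let $\mu\le\theta$ and $0<\delta_1<2\mu/\theta^2$. Condition (b) allows every
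\[
0<\delta_2<\frac{1}{\hat\theta M}\sqrt{\frac{2\mu}{\delta_1}-\theta^2}
=\frac{\sqrt{1-q^2}}{\delta_1\hat\theta M}.
\]
By \eqref{eq:compare}, this bound exceeds $4\delta_2^*$. It tends to infinity
as $\delta_1\to0$, whereas $\delta_2^*\to0$. Thus $\alpha$, $\beta$ and
$\delta_2$ may be chosen freely, and only $\delta_1$ has to be small.
\end{remark}

\section{Conclusion}\label{sec:con}

We have given a self-contained proof of the theorem of Liu and Huang, under
its original assumptions and for a larger set of gains. Two Laplacian
inequalities bound the energy of the unforced estimator, and one squared
contraction estimate then closes the loop. It would be of interest to know
whether the velocity cancels in the same way for primal--dual algorithms in
games with shared constraints.

\end{document}
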